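# The iteration complexity of ADMM for high-dimensional low-rank and sparse regression with Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression with nuclear norm and $\ell_1$ penalties is often solved by applying the alternating direction method of multipliers (ADMM) to the dual problem, because the sample size $n$ is much smaller than the number $N$ of coefficients. We ask how many iterations are needed to reach statistical precision. We assume a Gaussian design, enough samples for recovery, a large ratio $N/n$, a zero start and unit dual step length. For the Lasso and for low-rank matrix regression with signal-to-noise ratio $\mathrm{SNR}\ge1$, the worst-case answer under the best fixed parameters is $\sqrt{(N/n)\,\mathrm{SNR}}$, up to logarithmic factors. If the regularization level may vary while the ADMM penalty stays fixed, it is $\sqrt{N/n}$, again up to logarithmic factors. If the penalty also alternates between two values, logarithmically many iterations suffice, however large $N/n$ is. With explicit additional factors, the upper bounds extend to low-rank plus sparse coefficients under rank-sparsity incoherence. The $\sqrt{N/n}$ lower bound also holds for the semi-proximal ADMM of Qu, Xiu, Zhang and Fan at every admissible step length.

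**MSC:** 90C25, 65K05, 62J07

**Keywords:** Semi-proximal ADMM; Low-rank and sparse decomposition; Iteration complexity; Statistical precision

## 1. Introduction

Matrix-valued covariates lead to regression problems with far more coefficients than observations. Zhou and Li [1] treated such problems with a nuclear norm penalty. Qu et al. [2] let the coefficient be the sum of a low-rank matrix and a sparse matrix, added a sparse vector coefficient, and solved the dual problem by a semi-proximal ADMM (sPADMM). Their reason for working with the dual is that its linear systems have size $n$, while the number of coefficients is $N=mq+p\gg n$. They proved convergence without a rate, and the design condition in their error bound forces $n\ge mq$. This leaves open the question behind their method: when $n\ll N$, do the iterates approach the true coefficients, and after how many steps?

For gradient methods, much is known. Agarwal et al. [3] proved geometric convergence down to the statistical precision under restricted curvature conditions. Xiao and Zhang [4] and Eghbali and Fazel [5] obtained similar rates by decreasing the regularization level gradually.

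The theory of ADMM is of a different kind. General results give sublinear rates [6,7], and [8] gives a recent worst-case lower bound. Linear rates hold under error bounds or strict complementarity [9–11], but their constants are not expressed through $n$ and $N$. Giselsson and Boyd [12] obtained the square root of the condition number under strong convexity, which fails here. Demanet and Zhang [13] found the eventual rate for basis pursuit. Colbrook [14] proved global linear convergence down to the noise level for a primal–dual method with averaging and restarts, at a cost proportional to the norm of the design. We know of no matching global upper and lower bounds for ADMM itself in high-dimensional regression.

This paper makes four contributions. The first three concern unit dual step length, and the last three concern Gaussian designs.

(1) We bound the objective at the last iterate of ADMM for every penalty parameter. For regularized least squares, this gives the square root of the condition number under quadratic growth alone, without averaging or restarts (Theorem 4.2).

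(2) We bound the number of iterations needed to reach statistical precision with a fixed penalty (Theorem 4.4(i),(ii)). For the Lasso and for low-rank regression these bounds are optimal up to logarithmic factors (Corollary 4.8).

(3) We show that alternating the penalty between two values removes the dependence on $N/n$ (Theorem 4.4(iii)).

(4) We prove that the algorithm of [2], started from zero, needs at least of order $\sqrt{N/n}$ iterations when $\mathrm{SNR}\ge1$, however its parameters are chosen (Theorem 4.9).

For the Lasso and for low-rank regression with $\mathrm{SNR}\ge1$, the results are as follows, with logarithmic factors omitted.

| ADMM penalty | Regularization level | Iterations |
|---|---|---|
| fixed | fixed | $\sqrt{(N/n)\,\mathrm{SNR}}$, necessary and sufficient |
| fixed | varying | $\sqrt{N/n}$, necessary and sufficient |
| two alternating values | varying | $O(1)$ |

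Cycling parameters is a classical way to accelerate splitting methods for commuting linear operators [15]. Here the operators are nonsmooth and do not commute, and the mechanism is different: two ADMM steps together imitate one long proximal gradient step. The last row thus matches the rates of [4,5], whose homotopy idea we use. All three upper bounds also cover the full model of [2] under an incoherence condition, with additional factors given in Section 4.2.

Section 2 collects preliminaries. Section 3 describes the model and the algorithm. Section 4 proves the upper and lower bounds, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and for the operator norm of a linear map. For a coefficient matrix $M$, the spectral, nuclear, entrywise $\ell_1$ and entrywise maximum norms are $\|M\|_2$, $\|M\|_*$, $\|M\|_1$ and $\|M\|_\infty$. For $S\succeq0$, put $\|x\|_S^2=\langle x,Sx\rangle$. The projection onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$. The letters $C,c$ denote positive absolute constants that may change from line to line. Constants with subscripts are absolute and fixed.

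### 2.2. Proximal mapping

For convex $f$, the map $\mathrm{Prox}_f(x)=\operatorname{argmin}_\theta\{f(\theta)+\frac12\|\theta-x\|^2\}$ is nonexpansive. For $\theta=(E,F,\gamma)\in\mathbb R^{m\times q}\times\mathbb R^{m\times q}\times\mathbb R^p$ and $\lambda_1,\lambda_2,\lambda_3>0$, let

$$f(\theta)=\lambda_1\|E\|_*+\lambda_2\|F\|_1+\lambda_3\|\gamma\|_1 .$$

Its dual unit ball is $\mathcal B=\{v:\|v_1\|_2\le\lambda_1,\ \|v_2\|_\infty\le\lambda_2,\ \|v_3\|_\infty\le\lambda_3\}$.

Let $E=U\Sigma V^T$ be a compact singular value decomposition. Let $\Pi_\theta$ project onto the product of $\{UM_1+M_2V^T\}$, the matrices supported where $F\ne0$, and the vectors supported where $\gamma\neq0$. Put $\Pi_\theta^\perp=I-\Pi_\theta$ and, with $\operatorname{sign}0=0$,

$$g(\theta)=(\lambda_1UV^T,\lambda_2\operatorname{sign}F,\lambda_3\operatorname{sign}\gamma),$$
$$\rho(\theta)^2=\|g(\theta)\|^2=\lambda_1^2\operatorname{rank}E+\lambda_2^2\|F\|_0+\lambda_3^2\|\gamma\|_0 .$$

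The standard formula for the subdifferential is

$$\partial f(\theta)=\{g(\theta)+\Pi_\theta^\perp u:u\in\mathcal B\}.\tag{2.1}$$

**Proposition 2.1.** *For all $\theta,\theta',x$, the following hold.*

(a) $f(\theta+x)\ge f(\theta)+\langle g(\theta),x\rangle+f(\Pi^\perp_\theta x)$, $\ f(\Pi_\theta^\perp x)\le f(x)$, *and* $f(\Pi_\theta x)\le\sqrt2\rho(\theta)\|x\|$.

(b) $f(\theta-\theta')\le(\rho(\theta)+\rho(\theta'))\|\theta-\theta'\|$.

(c) $\operatorname{dist}(x,\partial f(\theta))\le\operatorname{dist}(x,\mathcal B)+3\rho(\theta)$.

(d) *If $v\in\partial f(\theta)$, then $\rho(\theta)\le2\operatorname{dist}(v,\mathcal B/2)$.*

**Proof.** The first inequality in (a) follows from (2.1). The second holds because $\Pi_\theta^\perp$ multiplies by orthogonal projections or deletes entries. The third, and (b), follow from $f(x)=\langle g(x),x\rangle\le\rho(x)\|x\|$ by counting ranks and nonzero entries.

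For (c), take $u=\Pi_{\mathcal B}x$ in (2.1) and note that $\|\Pi_\theta u\|\le\sqrt2\rho(\theta)$ by (a). For (d), we have $\langle v,g(\theta)\rangle=\rho(\theta)^2$, whereas $\langle u,g(\theta)\rangle\le f(g(\theta))/2=\rho(\theta)^2/2$ for $u\in\mathcal B/2$. □

## 3. Proposed algorithm

### 3.1. Model analysis

The observations in [2] are

$$y_i=\langle X_i,E^*+F^*\rangle+\langle z_i,\gamma^*\rangle+\varepsilon_i,\qquad i=1,\dots,n.$$

We divide these equations by $\sqrt n$ and write $y$ and $\varepsilon$ for the rescaled vectors. Let $A_0\in\mathbb R^{n\times N}$ have rows $n^{-1/2}(\operatorname{vec}X_i,z_i)$. Put $J\theta=(E+F,\gamma)$ and $A=A_0J$, so that $y=A\theta^*+\varepsilon$. Define

$$P_\alpha(\theta)=\tfrac12\|y-A\theta\|^2+\alpha f(\theta),\qquad P=P_1 .$$

Minimizing $P$ is the problem of [2], and we call it the *decomposed model*. Blocks may also be omitted, with $N$ reduced accordingly. If $E$ and $F$ are not both present, then $J$ is the identity and the model is *undecomposed*. This case includes the Lasso, low-rank regression, and low-rank regression with a sparse vector coefficient.

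The dual problem is

$$\min_{b,v}\ \tfrac12\|b\|^2-\langle y,b\rangle\quad\text{s.t.}\quad A^Tb=v,\quad v\in\mathcal B .\tag{3.1}$$

Up to the sign of $b$, this is the dual in [2]. There, one matrix block of $v$ is tied to $b$ and the other is tied to the first. We tie both directly to $b$, so that the multiplier is $\theta$ itself.

### 3.2. Semi-proximal ADMM algorithm

Fix $S\succeq0$, put $Q=AA^T+S$, and let $t_0$ and $t_1$ be the smallest and largest eigenvalues of $Q$.

> **Algorithm 1: sPADMM for (3.1)**
>
> **Input:** penalties $\sigma_k>0$ and regularization levels $\alpha_k>0$.
>
> **Initialize:** $b^0=0$, $v^0=0$, $\theta^0=0$.
>
> **For** $k=0,1,\dots$, compute
>
> $b^{k+1}=\operatorname{argmin}_b\ \frac12\|b\|^2-\langle y-A\theta^k,b\rangle+\frac{\sigma_k}2\|A^Tb-v^k\|^2+\frac{\sigma_k}2\|b-b^k\|_S^2$,
>
> $v^{k+1}=\Pi_{\alpha_k\mathcal B}(A^Tb^{k+1}+\theta^k/\sigma_k)$,
>
> $\theta^{k+1}=\theta^k+\sigma_k(A^Tb^{k+1}-v^{k+1})$.

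Choosing $Q$ to be a multiple of the identity gives the linearized update used in [2]. For $S=0$, the substitution $x^{k+1}=\theta^k+\sigma_k(A^Tb^{k+1}-v^k)$ gives the usual primal ADMM [16, Section 6.4] with penalty $1/\sigma_k$. Our results on Algorithm 1 cover both.

- **$b$-subproblem.** Put $\pi^k=A^Tb^k-v^k$. Then
$$(I+\sigma_kQ)b^{k+1}=y-A\theta^k+\sigma_k(Qb^k-A\pi^k).\tag{3.2}$$

- **$v$-subproblem and multiplier.** Moreau's identity gives
$$\theta^{k+1}=\mathrm{Prox}_{\sigma_k\alpha_kf}(\theta^k+\sigma_kA^Tb^{k+1}),\qquad \pi^{k+1}=\frac{\theta^{k+1}-\theta^k}{\sigma_k},\tag{3.3}$$
and $v^{k+1}\in\alpha_k\partial f(\theta^{k+1})$.

Thus each iteration is a proximal gradient step in which the residual $y-A\theta^k$ carries the error

$$w^k=b^{k+1}-(y-A\theta^k).$$

Let $\hat w^k=b^k-(y-A\theta^k)$. Then $\hat w^0=-y$ and $\hat w^{k+1}=w^k+A(\theta^{k+1}-\theta^k)$. By (3.2), $(I+\sigma_kQ)w^k=\sigma_k(Q\hat w^k-A\pi^k)$. Since $AA^T\preceq Q$, for $t_0>0$ we obtain

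$$\|w^k\|\le\min\{1,\sigma_kt_1\}\|\hat w^k\|+\|\pi^k\|/\sqrt{t_0}.\tag{3.4}$$

A small penalty therefore refreshes the residual but hardly moves $\theta$. A large penalty moves $\theta$ but hardly refreshes the residual.

## 4. Algorithmic efficiency

### 4.1. Convergence analysis

Suppose that $\sigma_k\equiv\sigma$. Put $u^k=(\theta^k,b^{k+1})$, $u^{-1}=0$, and

$$\mathcal M(\theta,b)=(\theta/\sigma+A^Tb,\ A\theta+\sigma Qb),\qquad\|(\theta,b)\|_{\mathcal M}^2=\frac{\|\theta+\sigma A^Tb\|^2}{\sigma}+\sigma\|b\|_S^2 .$$

Equations (3.2) and (3.3) take the proximal point form of [17]:

$$\mathcal M(u^{k-1}-u^k)=(v^k-A^Tb^{k+1},\ w^k),\qquad k\ge0.\tag{4.1}$$

The next lemma combines the monotonicity of successive differences [6] with a descent estimate for the Lagrangian, as used for nonconvex ADMM in [18].

Let $\hat\theta$ minimize $P$, and put $\hat b=y-A\hat\theta$, $\hat u=(\hat\theta,\hat b)$ and $\mu=1+\sigma t_1$. Define

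$$\Phi_k=\|u^k-\hat u\|_{\mathcal M}^2,\qquad H_k=\|u^k-u^{k-1}\|_{\mathcal M}^2,$$
$$\Lambda_k=P(\theta^k)-P(\hat\theta)-\tfrac12\|w^k\|^2+2\mu H_k,\qquad\Psi_k=\Phi_k+8\mu\Lambda_k .$$

**Lemma 4.1.** *Suppose that $v^k\in\partial f(\theta^k)$ for all $k\ge k_0$. Then, for $k\ge k_0$,*

$$P(\theta^k)-P(\hat\theta)+\|w^k\|^2\le\Lambda_k\le4\mu\Phi_{k-1},\qquad\Lambda_{k+1}\le\Lambda_k,\tag{4.2}$$
$$\Psi_{k+1}+\Lambda_{k+1}\le\Psi_k\le2\|\theta^k-\hat\theta\|^2/\sigma+14\mu\Lambda_k,\tag{4.3}$$
$$\|\theta^k-\hat\theta\|^2\le\sigma\Phi_{k-1}\le\sigma\Phi_{k_0-1}.\tag{4.4}$$

*Let $a>0$ and $T\ge1$. Suppose that whenever $\Lambda_k>a$, we have $\Psi_k\le T\Lambda_k$ for some minimizer $\hat\theta$. Then*

$$\Lambda_k\le a\quad\text{for all }k\ge k_0+CT\log(2+\Lambda_{k_0}/a).\tag{4.5}$$

**Proof.** *Step 1: monotonicity.* Put $x=\theta^k-\hat\theta$, $e=b^{k+1}-\hat b=w^k-Ax$, and $D=f(\theta^k)-f(\hat\theta)-\langle A^T\hat b,x\rangle\ge0$. Then $P(\theta^k)-P(\hat\theta)=\frac12\|Ax\|^2+D$. Pairing (4.1) with $u^k-\hat u$ gives

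$$\Phi_k+H_k+2D+2\|e\|^2\le\Phi_{k-1}.\tag{4.6}$$

Since $\hat\theta=\mathrm{Prox}_{\sigma f}(\hat\theta+\sigma A^T\hat b)$, nonexpansiveness and (4.6) give (4.4).

Write $u^{k+1}-u^k=(d,d')$. Subtract (4.1) at $k$ from (4.1) at $k+1$, pair the result with $(d,d')$, and use the monotonicity of $\partial f$. This gives

$$H_{k+1}+2\|d'\|^2\le H_k.\tag{4.7}$$

Pairing (4.1) with $(0,w^k)$ gives $\|w^k\|^2\le\sigma t_1H_k$. This proves the first inequality in (4.2).

*Step 2: descent.* Let $\mathcal L(\theta,b)=f(\theta)+\langle b,y-A\theta\rangle-\frac12\|b\|^2$, so that $\mathcal L(u^k)=P(\theta^k)-\frac12\|w^k\|^2$. Changing first $\theta$ and then $b$, and using (3.3) and (4.1), we get

$$\mathcal L(u^{k+1})-\mathcal L(u^k)\le-\frac{\|d\|^2}\sigma+\langle Ad,d'\rangle+\sigma\|d'\|_Q^2+\tfrac12\|d'\|^2 .$$

Now $H_{k+1}=\|d\|^2/\sigma+2\langle Ad,d'\rangle+\sigma\|d'\|_Q^2$ and $2\langle Ad,d'\rangle\le\|d\|^2/(2\sigma)+2\sigma\|d'\|_Q^2$. Hence the right side is at most

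$$-\tfrac12H_{k+1}+\tfrac72\sigma\|d'\|_Q^2+\tfrac12\|d'\|^2\le-\tfrac12H_{k+1}+2\mu(H_k-H_{k+1}),$$

by (4.7). Therefore $\Lambda_{k+1}\le\Lambda_k-H_{k+1}/2$.

*Step 3: combination.* We have

$$\tfrac12\|Ax\|^2-\tfrac12\|w^k\|^2=-\langle e,Ax\rangle-\tfrac12\|e\|^2\le\tfrac12\|e\|^2+\tfrac14\|Ax\|^2\le\tfrac12\|e\|^2+\tfrac12\Lambda_k .$$

Thus $\Lambda_k\le2D+\|e\|^2+4\mu H_k$, and (4.6) completes (4.2). At index $k+1$, the same bound and Step 2 give

$$\Lambda_{k+1}\le\Phi_k-\Phi_{k+1}+8\mu(\Lambda_k-\Lambda_{k+1}),$$

which is the first half of (4.3). The second half follows from $\Phi_k\le2\|x\|^2/\sigma+2\sigma t_1\|e\|^2$ and $\|e\|^2\le3(\|w^k\|^2+\frac12\|Ax\|^2)\le3\Lambda_k$.

Finally, let $\Psi_k^*$ be the infimum of $\Psi_k$ over the minimizers. It also satisfies the first half of (4.3). If $\Lambda_{k+\lceil T\rceil}>a$, then

$$Ta<\Psi_k^*\le(1+1/T)^{-(k-k_0)}T\Lambda_{k_0}.$$

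This proves (4.5). □

If $\alpha_k\equiv1$, we may take $k_0=0$. Since $H_0=\sigma\|(I+\sigma Q)^{-1}y\|_Q^2$,

$$\Lambda_0\le\Big(\frac12+\frac{2\mu}{1+\sigma t_0}\Big)\|y\|^2.\tag{4.8}$$

The proof did not use the special form of $f$. Equations (4.2), (4.3), (4.5) and (4.8) therefore give the following result.

**Theorem 4.2.** *Let $A$ be any matrix and let $f\ge0$ be any finite convex function with $f(0)=0$. Suppose that $P$ has a minimizer and that, for some $\kappa>0$ and all $\theta$,*
$$P(\theta)-\min P\ge\kappa\operatorname{dist}(\theta,\operatorname{argmin}P)^2 .$$
*Then the iteration (3.2)–(3.3), started from zero with $\sigma_k\equiv\sigma$ and $\alpha_k\equiv1$, satisfies $P(\theta^k)-\min P\le a$ for*

$$k\ge C\Big(1+\sigma t_1+\frac1{\sigma\kappa}\Big)\log\Big(2+\frac{(1+\sigma t_1)\|y\|^2}a\Big).$$

*For $\sigma=(\kappa t_1)^{-1/2}$, the factor before the logarithm is $O(1+\sqrt{t_1/\kappa})$.*

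### 4.2. Parameter estimation

Let $r=\operatorname{rank}E^*$, $s_F=\|F^*\|_0$, $s_\gamma=\|\gamma^*\|_0$ and $\rho=\rho(\theta^*)$. Below, $C_0$ is sufficiently large and $c_0\le1/200$ is sufficiently small. Requirements on omitted blocks are void.

**Condition 1.** The entries of all $X_i$ and $z_i$ are independent standard normal variables, and $N\ge32n$. The noise is independent of the design, and the rescaled noise vector satisfies $\|\varepsilon\|\le\eta$. Also $\|S\|\le\|A\|^2+1$.

**Condition 2.** We have $0<\rho\le c_0\eta$ and

$$\lambda_1\ge C_0\eta\sqrt{\frac{m+q}n},\qquad\lambda_2\ge C_0\eta\sqrt{\frac{\log(3mq)}n},\qquad\lambda_3\ge C_0\eta\sqrt{\frac{\log(3p)}n}.$$

**Condition 3** (decomposed model only). Let $E^*=U\Sigma V^T\neq0$ and $\nu=\max_i\|U^Te_i\|+\max_j\|V^Te_j\|$. Every row and column of $F^*$ has at most $d_F$ nonzero entries, where $d_F\geq1$, and

$$4\nu\le\lambda_2/\lambda_1\le1/(4d_F).$$

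Put $k_*=n\rho^2/(C_0\eta)^2$. When the tuning parameters equal their lower bounds,

$$k_*=r(m+q)+s_F\log(3mq)+s_\gamma\log(3p).$$

In that case $\rho\le c_0\eta$ says that $n\ge Ck_*$, and $\rho=C_0\eta\sqrt{k_*/n}$ is the usual statistical rate; see, for example, [19]. Condition 3 is, up to constants, the rank-sparsity incoherence condition of Chandrasekaran et al. [20].

Define

$$(\beta,\chi)=\begin{cases}(\eta,\ 1)&\text{in an undecomposed model},\\(\lambda_1,\ \rho/\lambda_1)&\text{in the decomposed model}.\end{cases}$$

Then $\beta\le\eta$ and $\chi\ge1$. In the decomposed model, $\chi^2=r+(s_F\lambda_2^2+s_\gamma\lambda_3^2)/\lambda_1^2$. We also write

$$h(x)=\rho\|Jx\|+f(\Pi_{\theta^*}^\perp x),\qquad\Gamma_\alpha(\theta)=P_\alpha(\theta)-P_\alpha(\theta^*),\qquad\Delta=\theta-\theta^* .$$

**Lemma 4.3.** *Under Conditions 1–3, the following hold with probability at least $1-5e^{-k_*}$. We have $N/(4n)\le t_0\le t_1\le10N/n$, and for all $x$, $\theta$ and $\alpha\ge1$,*

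$$\big|\|Ax\|-\|Jx\|\big|\le h(x)/\eta,\qquad|\langle\varepsilon,Ax\rangle|\le h(x)/16,\tag{4.9}$$
$$f(\theta)-f(\theta^*)\ge\tfrac12h(\Delta)-3\rho\|J\Delta\|,\qquad\|x\|\le3\|Jx\|+2h(x)/\beta,\tag{4.10}$$
$$\tfrac14\|A\Delta\|^2+\tfrac\alpha3h(\Delta)\le\Gamma_\alpha(\theta)+9\alpha^2\rho^2 .\tag{4.11}$$

**Proof.** *Step 1: the design.* With probability at least $1-2e^{-n/2}$, the singular values of $A_0$ lie within $2$ of $\sqrt{N/n}$ [21]. Since $A_0A_0^T\preceq AA^T\preceq2A_0A_0^T$, the bounds on $t_0,t_1$ follow. Note that $k_*\le n/2$.

Let $\mathcal U=\{Jx:h(x)\le1\}$. Its radius is at most $1/\rho$. Let $L$ be the range of $J\Pi_{\theta^*}$, so that $\dim L\le k_*$. For a standard Gaussian vector $G\in\mathbb R^N$,

$$\langle G,Jx\rangle\le\|\Pi_LG\|\,\|Jx\|+f^\circ(J^T\Pi_{L^\perp}G)\,f(\Pi^\perp_{\theta^*}x),$$

where $f^\circ$ is the dual norm. Jensen's inequality and the standard bounds on Gaussian spectral and maximum norms give

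$$\mathbb Ef^\circ(J^T\Pi_{L^\perp}G)\le\mathbb Ef^\circ(J^TG)\le C\sqrt n/(C_0\eta).$$

Thus the width $\mathrm w(\mathcal U)=\mathbb E\sup_{x\in\mathcal U}\langle G,x\rangle$ satisfies

$$\mathrm w(\mathcal U)+\sqrt{k_*}\operatorname{rad}(\mathcal U)\le C\sqrt n/(C_0\eta).$$

The matrix deviation inequality [22] states that, for a bounded set $\mathcal U$ containing $0$,

$$\sup_{x\in\mathcal U}\big|\|A_0x\|-\|x\|\big|\le C\big(\mathrm w(\mathcal U)+s\operatorname{rad}(\mathcal U)\big)/\sqrt n$$

with probability at least $1-2e^{-s^2}$. Taking $s=\sqrt{k_*}$ and $C_0$ large proves the first part of (4.9). Given $\varepsilon$, the vector $A_0^T\varepsilon$ has the law of $\|\varepsilon\|G/\sqrt n$. Gaussian concentration therefore proves the second part with probability at least $1-e^{-k_*}$.

*Step 2: identifiability.* In an undecomposed model, (4.10) follows from Proposition 2.1(a). In the decomposed model we use the certificate of [20].

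Let $\mathcal T=\{UM_1+M_2V^T\}$, and let $\Omega$ be the space of matrices supported where $F^*\neq0$. We have $\|\Pi_{\mathcal T}M\|_\infty\le\nu\|M\|_2$ for all $M$, and $\|M\|_2\le d_F\|M\|_\infty$ for $M\in\Omega$. Hence $\Pi_\Omega\Pi_{\mathcal T}$ contracts the maximum norm on $\Omega$ by the factor $\nu d_F\le1/16$. In particular, $\|\Pi_{\mathcal T}\Pi_\Omega\|\le1/4$, and the system

$$W_1=\Pi_{\mathcal T}(\lambda_1UV^T-W_2),\qquad W_2=\lambda_2\operatorname{sign}F^*-\Pi_\Omega W_1$$

has a solution with $\|W_2\|_\infty\le\frac{16}{15}(\lambda_2+\nu\lambda_1)\le\frac43\lambda_2$. Consequently $\|W_2\|_2\le\lambda_1/3$ and $\|W_1\|_\infty\le\lambda_2/3$.

Put $W=W_1+W_2$ and $\bar x=(W,\lambda_3\operatorname{sign}\gamma^*)$. Then $\Pi_{\theta^*}J^T\bar x=g(\theta^*)$ and $\Pi^\perp_{\theta^*}J^T\bar x\in\mathcal B/3$. Moreover,

$$\tfrac34(\|W_1\|^2+\|W_2\|^2)\le\|W\|^2=\langle\lambda_1UV^T,W_1\rangle+\langle\lambda_2\operatorname{sign}F^*,W_2\rangle,$$

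so $\|\bar x\|\le2\rho$. Thus $\langle g(\theta^*),\Delta\rangle\ge-2\rho\|J\Delta\|-\frac13f(\Pi^\perp_{\theta^*}\Delta)$. Proposition 2.1(a) now gives the first part of (4.10).

For $x=(x_1,x_2,x_3)$, splitting $x_2$ along $\mathcal T^\perp$ and $\mathcal T$ gives

$$\|x_2\|\le\|x_1+x_2\|+\|\Pi_{\mathcal T^\perp}x_1\|_*+\tfrac14\|x_2\|+\nu\|\Pi_{\Omega^\perp}x_2\|_1 .$$

Hence $\|x_2\|\le\frac43(\|Jx\|+h(x)/\lambda_1)$. Since $\|x\|\le\|Jx\|+\sqrt2\|x_2\|$, the second part follows.

*Step 3: growth.* We have $\Gamma_\alpha(\theta)=\frac12\|A\Delta\|^2-\langle\varepsilon,A\Delta\rangle+\alpha(f(\theta)-f(\theta^*))$. By (4.9), $\rho\|J\Delta\|\le\rho\|A\Delta\|+h(\Delta)/200$. Together with (4.9) and (4.10), this yields

$$\Gamma_\alpha(\theta)\ge\tfrac12\|A\Delta\|^2+\tfrac\alpha3h(\Delta)-3\alpha\rho\|A\Delta\|,$$

which implies (4.11). □

We record two consequences of (4.10) and (4.11), with $C_*=3200$:

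$$\Gamma_\alpha(\theta)\le200\alpha^2\rho^2\ \Longrightarrow\ \|A\Delta\|\le29\alpha\rho,\quad\|J\Delta\|\le C_*\alpha\rho,\quad\|\Delta\|\le C_*\chi\alpha\rho,\tag{4.12}$$
$$\Gamma_\alpha(\theta)\le\alpha^2\rho^2\ \Longrightarrow\ \Gamma_{\alpha/2}(\theta)\le\Gamma_\alpha(\theta)+\tfrac54\alpha h(\Delta)\le160(\alpha\rho/2)^2.\tag{4.13}$$

Call $\theta$ *statistically accurate* if

$$\|(E+F,\gamma)-(E^*+F^*,\gamma^*)\|\le C_*\rho\qquad\text{and}\qquad\|\theta-\theta^*\|\le C_*\chi\rho .$$

By (4.12), it suffices that $\Gamma_1(\theta)\le200\rho^2$. By *continuation with stage length $\ell$* we mean

$$\alpha_k=\max\{2^{\,j_0-\lfloor k/\ell\rfloor},1\},$$

where $j_0\ge0$ is an integer with $2^{j_0}\ge\|y\|/\rho$.

**Theorem 4.4.** *Assume Conditions 1–3. With probability at least $1-5e^{-k_*}$, Algorithm 1 has the following properties.*

(i) *Let $\sigma_k\equiv\sigma$, $\alpha_k\equiv1$ and $R\ge\|\theta^*\|+\eta^2/\beta$. Then $\theta^k$ is statistically accurate for all*
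$$k\ge C\Big(\frac{\sigma N}n+\frac R{\sigma\beta}\Big)\log\frac R\rho .$$
*For $\sigma=\sqrt{nR/(N\beta)}$, this threshold is of order $\sqrt{NR/(n\beta)}\,\log(R/\rho)$.*

(ii) *Let $\sigma_k\equiv\chi/\sqrt{t_1}$, and use continuation with $\ell\ge C\chi\sqrt{N/n}\,\log(\chi N/n)$. Then $\theta^k$ is statistically accurate for all $k\ge(j_0+1)\ell$.*

(iii) *Let*
$$\sigma_k=t_1^{-3/2}\ \text{ for even }k,\qquad\sigma_k=1/8\ \text{ for odd }k,$$
*and use continuation with an even $\ell$ satisfying $C\chi^2\le\ell\le cN/n$. Then $\theta^k$ is statistically accurate for all $k\ge j_0\ell$. In particular, if $N/n\ge C\chi^2$, then $O(\chi^2\log(2+\|y\|/\rho))$ iterations suffice.*

We work on the event of Lemma 4.3 for the rest of this subsection.

**Proof of (i).** Put $T=\sigma t_1+R/(\sigma\beta)$. Since $R\ge\eta^2/\beta\geq\beta$, each of $\mu$, $1/\sigma$ and $\sqrt{t_1}\,\eta/\beta$ is at most $CT$.

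As $\Gamma_1(\hat\theta)\le0$, (4.12) gives $\|\hat\theta\|\le CR$ and $\|\hat b\|\le2\eta$. By (4.4) with $k_0=0$,

$$\|\theta^k-\hat\theta\|\le CR+2\sigma\sqrt{t_1}\,\eta\le C\sigma\beta T .$$

Suppose that $\Lambda_k>\rho^2$. Both $\theta^k$ and $\hat\theta$ have $\Gamma_1\le\Lambda_k$, so (4.9)–(4.11) give

$$\|\theta^k-\hat\theta\|\le C(\sqrt{\Lambda_k}+\Lambda_k/\beta).$$

If the first term dominates, square this inequality. Otherwise, multiply it by the preceding one. In both cases $\|\theta^k-\hat\theta\|^2/\sigma\le CT\Lambda_k$. Hence $\Psi_k\le CT\Lambda_k$ by (4.3).

By (4.9), $\|y\|\le2\|\theta^*\|+\eta$, so (4.8) gives $\Lambda_0\le CR^2$. Now apply (4.5) with $a=\rho^2$. □

**Proof of (ii).** Here $\mu$, $\sigma t_1$ and $\chi^2/\sigma$ are all of order $\chi\sqrt{N/n}$. We show that every stage with level $\alpha$ starts at an index $k$ with

$$\Gamma_\alpha(\theta^k)\le160\alpha^2\rho^2,\qquad\|w^k\|\le2\alpha\rho .$$

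This holds for $k=0$, since $\Gamma_{\alpha_0}(0)\le\frac12\|y\|^2$ and $\|w^0\|\le\|y\|$.

Apply Lemma 4.1 to $\alpha f$ with $k_0=k+1$, as if the level stayed equal to $\alpha$. This does not affect $u^j$ for $j\le k+\ell$. By (4.12), $\|\theta^k-\hat\theta\|\le C\chi\alpha\rho$ and $\|b^{k+1}-\hat b\|\le C\alpha\rho$. Thus $\Phi_k\le C\mu\alpha^2\rho^2$. Equations (4.2)–(4.4) give

$$\Lambda_{k+1}\le C\mu^2\alpha^2\rho^2,\qquad\Psi_j\le C\mu(\alpha^2\rho^2+\Lambda_j)\quad(j>k).$$

By (4.5), $\Lambda_{k+\ell}\le\alpha^2\rho^2$. Then (4.2) and (4.13) give the claim for the next stage. After the first stage with $\alpha=1$, monotonicity keeps $\Lambda_j\le\rho^2$. □

Part (iii) uses steps of constant length although $\|A\|^2$ is of order $N/n$. Such steps are safe because the iterates remain low-rank and sparse.

**Lemma 4.5.** *Let $\alpha\ge1$, $0<\sigma\le1/8$, $\Gamma_\alpha(\theta)\le200\alpha^2\rho^2$ and $\|w\|\le\alpha\rho$. Put $b=y-A\theta+w$, $\theta^+=\mathrm{Prox}_{\sigma\alpha f}(\theta+\sigma A^Tb)$, $d=\theta^+-\theta$ and $\pi=d/\sigma$. Then, with $C_1$ independent of $c_0$,*

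$$\|d\|\le C_1\alpha\rho,\qquad\|\pi\|\le\alpha\big(43\rho+3\rho(\theta)\big),\qquad\rho(\theta^+)\le86\rho+2\|\pi\|/\alpha .\tag{4.14}$$

*If also $\rho(\theta)+\rho(\theta^+)\le\eta/2$, then $\|Ad\|\le2\|d\|$ and, for every $\bar\theta$,*

$$P_\alpha(\theta^+)-P_\alpha(\bar\theta)\le\frac{\|\theta-\bar\theta\|^2-\|\theta^+-\bar\theta\|^2}{2\sigma}+\|w\|^2 .\tag{4.15}$$

**Proof.** By (4.12), $\|b-\varepsilon\|\le30\alpha\rho$. So (4.9) gives, for every $x$,

$$\langle b,Ax\rangle\le30\alpha\rho\|Jx\|+\tfrac\alpha4h(x)\le43\alpha\rho\|x\|+\tfrac\alpha2f(x).\tag{4.16}$$

Comparing support functions, $\operatorname{dist}(A^Tb,\alpha\mathcal B/2)\le43\alpha\rho$. Nonexpansiveness gives $\|\pi\|\le\operatorname{dist}(A^Tb,\alpha\partial f(\theta))$, and we have $A^Tb-\pi\in\alpha\partial f(\theta^+)$. The last two bounds in (4.14) follow from Proposition 2.1(c),(d).

For the first bound, let $\psi(\theta')=\alpha(f(\theta')-f(\theta^*))-\langle b,A(\theta'-\theta^*)\rangle$. Optimality of $\theta^+$ gives $\|d\|^2/\sigma\le\psi(\theta)-\psi(\theta^+)$. On one hand,

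$$\psi(\theta)\le\Gamma_\alpha(\theta)+\|b-\varepsilon\|\,\|A\Delta\|\le C\alpha^2\rho^2 .$$

On the other hand, (4.10), (4.16) and (4.12) give

$$-\psi(\theta^+)\le33\alpha\rho\|J(\theta^+-\theta^*)\|\le C\alpha\rho(\alpha\rho+\|d\|).$$

Therefore $\|d\|\le C_1\alpha\rho$.

Under the additional assumption, Proposition 2.1(a),(b) gives $h(d)\le(\sqrt2\rho+\eta/2)\|d\|$. Hence $\|Ad\|\le2\|d\|$ by (4.9). Strong convexity of the proximal subproblem and expansion of the quadratic loss yield

$$\begin{aligned}P_\alpha(\theta^+)-P_\alpha(\bar\theta)\le{}&\frac{\|\theta-\bar\theta\|^2-\|\theta^+-\bar\theta\|^2-\|d\|^2}{2\sigma}\\&+\tfrac12\|Ad\|^2-\tfrac12\|A(\theta-\bar\theta)\|^2+\langle w,Ad+A(\theta-\bar\theta)\rangle .\end{aligned}$$

The second line is at most $\|Ad\|^2+\|w\|^2\le\|d\|^2/(2\sigma)+\|w\|^2$. This proves (4.15). □

**Proof of Theorem 4.4(iii).** Put $C_2=86+20C_1$ and $C_3=172+7C_2$. Choose the constants so that $c_0\le1/(4C_3)$ and $t_0\ge4C_3^2\ell$. We prove two claims by simultaneous induction.

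- A stage with level $\alpha$ starts with $\Gamma_\alpha\le160\alpha^2\rho^2$, and each of its steps increases $\Gamma_\alpha$ by at most $\alpha^2\rho^2/(4\ell)$.
- At every even $k$,
$$\|\hat w^k\|+\|\pi^k\|\le C_2\alpha_k\rho,\qquad\rho(\theta^k)\le C_2\rho .\tag{4.17}$$

The initial bounds hold because $\alpha_0\rho\ge\|y\|$. The first claim keeps $\Gamma_\alpha\le200\alpha^2\rho^2$, as Lemma 4.5 requires.

*Step 1: the short step.* Let $k$ be even and $\alpha=\alpha_k=\alpha_{k+1}$. By (3.4) and (4.17), $\|w^k\|\le C_2\alpha\rho/\sqrt{t_0}$. Lemma 4.5 gives

$$\|\pi^{k+1}\|\le(43+3C_2)\alpha\rho,\qquad\rho(\theta^{k+1})\le C_3\rho .$$

So (4.15) applies, with $\|w^k\|^2\le\alpha^2\rho^2/(4\ell)$. Taking $\bar\theta=\theta^k$ bounds the increase of $\Gamma_\alpha$.

*Step 2: the long step.* Since $\sigma_k\|A\|\le1/t_1$, (3.4) gives

$$\|w^{k+1}\|\le\|w^k\|+\frac{\|\pi^{k+1}\|}{t_1}+\frac{\|\pi^{k+1}\|}{\sqrt{t_0}}\le\frac{C_3\alpha\rho}{\sqrt{t_0}} .$$

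Because $\sigma_{k+1}=1/8$, the first bound in (4.14) gives $\|\pi^{k+2}\|\le8C_1\alpha\rho$. The third then gives $\rho(\theta^{k+2})\le(86+16C_1)\rho$. Hence (4.15) applies again, with $\|w^{k+1}\|^2\le\alpha^2\rho^2/(4\ell)$. Moreover,

$$\|\hat w^{k+2}\|\le\|w^{k+1}\|+2\|\theta^{k+2}-\theta^{k+1}\|\le(1+2C_1)\alpha\rho .$$

As $\alpha\le2\alpha_{k+2}$, (4.17) holds at $k+2$.

*Step 3: progress in one stage.* Take $\bar\theta=\theta^*$ in (4.15), multiply by $\sigma_k$, and sum over the stage. The penalties sum to at least $\ell/16$. By (4.12), the initial distance to $\theta^*$ is at most $C_*\chi\alpha\rho$. So some iterate of the stage has

$$\Gamma_\alpha\le\big(8C_*^2\chi^2/\ell+\tfrac14\big)\alpha^2\rho^2 .$$

The remaining steps add at most $\alpha^2\rho^2/4$. If $\ell\ge16C_*^2\chi^2$, the stage ends with $\Gamma_\alpha\le\alpha^2\rho^2$. The next stage has level $\alpha$ or $\alpha/2$, and (4.13) closes the induction.

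For $k\ge j_0\ell$ we have $\alpha_k=1$, and thus $\Gamma_1(\theta^k)\le200\rho^2$. □

### 4.3. Lower complexity bounds

With a fixed penalty, the iterates can respond to the data only slowly.

**Lemma 4.6.** *Let $t_0>0$. Run Algorithm 1 on $y$ and $y'$ with $\sigma_k\equiv\sigma$ and the same arbitrary sequence $\alpha_k$. Denote differences between the two runs by a tilde. Then*

$$\|\tilde\theta^k\|\le\frac{2k\|\tilde y\|}{\sqrt{t_0}},\qquad\|\tilde b^k\|\le\frac{4k\|\tilde y\|}{\sigma t_0}.$$

*In particular, $\|\theta^k\|\le2k\|y\|/\sqrt{t_0}$, even if $\sigma$ and the levels $\alpha_k$ depend on the data.*

**Proof.** Put $a_k=\|\tilde u^k\|_{\mathcal M}$, so that $a_{-1}=0$. Nonexpansiveness gives $\|\tilde\theta^k\|\le\sqrt\sigma\,a_{k-1}$. By the triangle inequality,

$$\sqrt{\sigma t_0}\,\|\tilde b^{k+1}\|\le\|(0,\tilde b^{k+1})\|_{\mathcal M}\le a_k+a_{k-1}.$$

Subtract the two instances of (4.1) and pair with $\tilde u^k$. Since $\langle\tilde v^k,\tilde\theta^k\rangle\ge0$, we get $a_k^2-a_{k-1}^2\le2\langle\tilde y,\tilde b^{k+1}\rangle$. Hence $a_k\le a_{k-1}+2\|\tilde y\|/\sqrt{\sigma t_0}$, and both bounds follow. For the last statement, take $y'=0$ with the realized parameters. □

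This yields the factor $\sqrt{N/n}$. The dependence on the signal-to-noise ratio arises because large coefficients require a large penalty, while small coefficients require a small one. We consider three classes of signals.

| Case | Blocks in the model | Signals | Restrictions | $\varpi$ |
|---|---|---|---|---|
| (a) | includes $E$ | $\operatorname{rank}E=r$, other blocks zero | $2\le r\le\min\{m,q\}$, $\ m+q\le n\le mq/32$ | $\sqrt{r(m+q)/n}$ |
| (b) | includes $\gamma$ | $s_\gamma$ nonzero entries in $\gamma$, other blocks zero | $2\le s_\gamma\le p$, $\ n\le p/32$ | $\sqrt{s_\gamma/n}$ |
| (c) | includes $E,F$ | $E$ constant, $F$ with two nonzero entries, $\gamma=0$ | $m,q\ge2$, $\ n\le N/32$ | $1$ |

**Theorem 4.7.** *Let the design be standard Gaussian. In each of the three cases, the following holds with probability at least $1-Ce^{-cn}$. For all $\delta>0$ and $R\ge200\delta$, there are two signals $\theta_\pm$ in the class, of norm at most $R$, with this property.*

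*Take any noise vector $\varepsilon$, any $\sigma,\lambda_1,\lambda_2,\lambda_3>0$ and any $S\succeq0$. Run Algorithm 1 on $y_\pm=A\theta_\pm+\varepsilon$ with $\sigma_k\equiv\sigma$ and $\alpha_k\equiv1$. If $T$ is an integer such that both runs satisfy $\|\theta_\pm^k-\theta_\pm\|\le\delta$ for $T\le k\le2T$, then*

$$T\ge c\sqrt{\frac Nn\Big(1+\frac{\varpi R}\delta\Big)} .$$

**Proof.** *Step 1: the signals.* Let $\theta_\pm=\theta_0\pm\zeta$ with $\|\zeta\|=10\delta$, chosen as follows.

- In (a), use the $E$ block, with $\theta_0=\frac R2e_1e_1^T$ and $\zeta$ proportional to $\sum_{i=2}^re_ie_i^T$.
- In (b), use the $\gamma$ block, with $\theta_0=\frac R2e_1$ and $\zeta$ proportional to $\sum_{i=2}^{s_\gamma}e_i$.
- In (c), take $\theta_0=(0,\frac R2e_1e_1^T,0)$ and $\zeta$ proportional to $(\mathbf 1\mathbf 1^T/\sqrt{mq},\ e_2e_2^T,\ 0)$.

Put $\rho_0=\rho(\theta_\pm)$. In every case,

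$$f(\theta_\pm)=f(\theta_0)+f(\zeta),\qquad f(\zeta)\ge\rho_0\|\zeta\|/2=5\rho_0\delta .$$

With the stated probability, $\|A\zeta\|\le2\|\zeta\|$ and $t_0\ge N/(4n)$. In (a) and (b), let $N'$ be $mq$ or $p$, respectively. We may also assume that the corresponding block of $A_0$ has first column of norm at most $2$ and smallest singular value at least $\frac12\sqrt{N'/n}$.

*Step 2: the penalty cannot be small.* We construct $\xi$ with

$$A\xi=0,\qquad\|\xi\|\le\sqrt2,\qquad\langle\theta_0,\xi\rangle\ge R/4,\qquad f(\xi)\le C\rho_0/\varpi .$$

In (c), take $\xi=(-e_1e_1^T,e_1e_1^T,0)$. In (a) and (b), project the unit vector $2\theta_0/R$ onto the kernel of the relevant block of $A_0$. The removed part has norm at most $4\sqrt{n/N'}\le1/\sqrt2$. This gives the first three properties. The fourth holds because, in (a) and (b) respectively,

$$\|\xi\|_*\le1+4\sqrt{n/\max\{m,q\}},\qquad\|\xi\|_1\le1+4\sqrt n .$$

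Since $\theta^k_+=\sigma\sum_{j=1}^k(A^Tb_+^j-v_+^j)$ and $v_+^j\in\mathcal B$, we have $\langle\theta_+^k,\xi\rangle\le k\sigma f(\xi)$. At $k=T$ the left side is at least $R/4-11\sqrt2\delta\ge R/8$. Therefore

$$T\sigma\rho_0\ge c\varpi R.\tag{4.18}$$

*Step 3: the penalty cannot be large.* Let tildes denote the plus run minus the minus run. Then $\|\tilde y\|\le4\|\zeta\|$, and $\|\tilde\theta^k\|\ge\|\zeta\|$ at $k=T$. Lemma 4.6 gives

$$T\ge\sqrt{t_0}/8.\tag{4.19}$$

Let $T\le k\le2T$ and $x=\theta_+^k-\theta_+$. Since $v_+^k\in\partial f(\theta_+^k)$, Proposition 2.1(a) at $\theta_+$ gives

$$\langle v^k_+,\theta_+\rangle=f(\theta_++x)-\langle v_+^k,x\rangle\ge f(\theta_+)-(1+\sqrt2)\rho_0\delta .$$

Subtracting $\langle v^k_+,\theta_0\rangle\le f(\theta_0)$, we get $\langle v_+^k,\zeta\rangle\ge f(\zeta)/2$. Likewise $\langle v_-^k,-\zeta\rangle\ge f(\zeta)/2$.

Sum over $T<k\le2T$ and use $v^k=A^Tb^k-(\theta^k-\theta^{k-1})/\sigma$. The increments of $\tilde\theta^k$ telescope to a vector of norm at most $4\delta$. By Lemma 4.6 and (4.19),

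$$5T\rho_0\delta\le\sum_{k=T+1}^{2T}\langle\tilde v^k,\zeta\rangle\le\sum_{k=T+1}^{2T}\|\tilde b^k\|\,\|A\zeta\|+\frac{4\delta\|\zeta\|}\sigma\le\frac{CT^2\delta^2}{\sigma t_0}.$$

Thus $\sigma\rho_0\le CT\delta/t_0$. Inserting this into (4.18) gives $T^2\ge ct_0\varpi R/\delta$. Together with (4.19), this proves the theorem. □

The theorem allows $\varepsilon=0$. Even for noiseless Gaussian measurements, therefore, ADMM with fixed parameters has no linear rate of recovery that is uniform over these signal classes.

**Corollary 4.8.** *Consider low-rank regression with $r\ge2$, or the Lasso with $s_\gamma\ge2$. Assume Conditions 1 and 2, with $\rho$ defined by equality in the bounds on the tuning parameters. Let $R\ge\eta$ and $\mathrm{SNR}=R/\eta$. Count the iterations after which the error stays below $C_*\rho$, in the worst case over signals of that rank or sparsity with norm at most $R$. With the probabilities in Theorems 4.4 and 4.7, the following hold.*

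(i) *For the best fixed penalty and tuning parameter, chosen without using $y$, the count lies between*
$$c\sqrt{(N/n)\,\mathrm{SNR}}\qquad\text{and}\qquad C\sqrt{(N/n)\,\mathrm{SNR}}\,\log(R/\rho).$$
*For the Lasso, the lower bound is divided by $(\log 3p)^{1/4}$.*

(ii) *For the best fixed penalty and the best sequence of regularization levels, it lies between*
$$c\sqrt{N/n}\qquad\text{and}\qquad C\sqrt{N/n}\,\log(N/n)\log(R/\rho).$$

(iii) *With alternating penalties and continuation, it is at most $C\log(R/\rho)$, provided that $N/n\ge C$.*

**Proof.** The upper bounds follow from Theorem 4.4 with $\beta=\eta$, $\chi=1$ and $\|y\|\le3R$. Choose $c_0\le1/(200C_*)$. The lower bound in (i) is Theorem 4.7 with $\delta=C_*\rho$. For (ii), take $\|\theta^*\|=R$. Lemma 4.6 gives $\|\theta^k\|\le12kR\sqrt{n/N}$, so the error is at least $R/2$ for $k\le\sqrt{N/n}/24$. □

In the decomposed model, case (c) of Theorem 4.7 shows that $\beta=\lambda_1$ in Theorem 4.4(i) cannot be replaced by $\eta$. Under Conditions 2 and 3, those signals have $\chi\le2$. For $R\ge C\eta^2/\lambda_1$, the upper and lower bounds for them both have order $\sqrt{NR/(n\lambda_1)}$, up to a logarithm.

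Finally, we treat the algorithm of [2] in its original form. Let $X$ and $Z$ be the two design matrices, and let $X^*b=\sum_ib_iX_i$, in the same scaling as $y$. That algorithm is the two-block sPADMM for

$$\min\ \tfrac12\|b\|^2+\langle y,b\rangle\quad\text{s.t.}\quad(G,V,\omega)\in\mathcal B,\quad\mathcal F\phi+\mathcal G\psi=0,$$

where $\phi=(b,G)$, $\psi=(V,\omega)$, $\mathcal F\phi=(X^*b,-G,Z^Tb)$ and $\mathcal G\psi=(V,V,\omega)$. Its proximal terms are $\frac\sigma2\|\phi-\phi^k\|_{\mathcal S}^2$ and $\frac\sigma2\|\psi-\psi^k\|_{\mathcal T}^2$, where $\mathcal S=\operatorname{Diag}(S_1,S_2)$. The multiplier $D=(D_1,D_2,d_3)$ is updated with step $\tau\sigma$, and $-(D_1,d_3)$ estimates $(E^*+F^*,\gamma^*)$.

**Theorem 4.9.** *Start this algorithm at zero and solve its subproblems exactly. Let $\mathcal S,\mathcal T\succeq0$, and suppose that $t=\lambda_{\min}(XX^T+ZZ^T+S_1)>0$. For all tuning parameters, all $\sigma>0$ and all $0<\tau\le(1+\sqrt5)/2$,*

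$$\|D^k\|\le6k\|y\|/\sqrt t .$$

*Consequently, if Condition 1 holds and $\|J\theta^*\|\ge\eta$, then with probability at least $1-Ce^{-cn}$ the relative estimation error is at least $1/2$ for all $k\le\sqrt{N/n}/72$.*

**Proof.** We adapt the energy estimate of [23, Theorem B.1], using zero as the reference point. Put

$$e^k=\mathcal F\phi^k+\mathcal G\psi^k,\qquad\dot\psi^k=\psi^k-\psi^{k-1},\qquad\dot\psi^0=0,\qquad\bar D=D^k+\sigma e^{k+1}.$$

Pair the optimality conditions of the two subproblems with $\phi^{k+1}$ and $\psi^{k+1}$. Since $0\in\mathcal B$, this gives

$$\begin{aligned}\langle y,b^{k+1}\rangle\le{}&-\langle\bar D,e^{k+1}\rangle+\sigma\langle\mathcal G\dot\psi^{k+1},e^{k+1}-\mathcal G\psi^{k+1}\rangle\\&-\sigma\langle\mathcal S(\phi^{k+1}-\phi^k),\phi^{k+1}\rangle-\sigma\langle\mathcal T\dot\psi^{k+1},\psi^{k+1}\rangle .\end{aligned}$$

The multiplier update gives

$$2\langle\bar D,e^{k+1}\rangle=\frac{\|D^{k+1}\|^2-\|D^k\|^2}{\tau\sigma}+(2-\tau)\sigma\|e^{k+1}\|^2 .$$

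Use monotonicity of the normal cone at $\psi^k$ and $\psi^{k+1}$, with the zero normal when $k=0$. This gives

$$2\langle\mathcal G\dot\psi^{k+1},e^{k+1}\rangle\le2(1-\tau)\langle\mathcal G\dot\psi^{k+1},e^k\rangle+\|\dot\psi^k\|_{\mathcal T}^2-\|\dot\psi^{k+1}\|_{\mathcal T}^2 .$$

Since $(1-\tau)^2\le2-\tau$, the first term on the right is at most $\|\mathcal G\dot\psi^{k+1}\|^2+(2-\tau)\|e^k\|^2$. Hence

$$\Xi_k=\frac{\|D^k\|^2}{\tau\sigma^2}+\|\mathcal G\psi^k\|^2+\|\phi^k\|_{\mathcal S}^2+\|\psi^k\|_{\mathcal T}^2+\|\dot\psi^k\|_{\mathcal T}^2+(2-\tau)\|e^k\|^2$$

satisfies $\Xi_0=0$ and $\Xi_{k+1}\le\Xi_k+2\|y\|\|b^{k+1}\|/\sigma$.

Because $1+1/(2-\tau)<4$, we have

$$t\|b^k\|^2\le\|e^k-\mathcal G\psi^k\|^2+\|\phi^k\|_{\mathcal S}^2\le4\Xi_k .$$

Therefore $\sqrt{\Xi_{k+1}}\le\sqrt{\Xi_k}+4\|y\|/(\sigma\sqrt t)$. The first claim follows from $\|D^k\|\le\sigma\sqrt{\tau\Xi_k}$.

For the second claim, note that $\|y\|/\sqrt t$ does not depend on the scaling. In our scaling, $t\ge N/(4n)$ and $\|y\|\le3\|J\theta^*\|$ with the stated probability. □

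## 5. Conclusion

For the Lasso and for low-rank regression with Gaussian designs, we have determined, up to logarithmic factors, how long ADMM with a fixed penalty and unit step length takes to reach statistical precision. The same ratio $N/n$ that makes the dual linear systems small forces at least of order $\sqrt{N/n}$ iterations. Alternating between two penalties, together with continuation, removes this cost without changing the form of any subproblem.

Several questions remain. In the decomposed model, the factor $\chi$ enters the iteration counts and the errors of the separate components, and we do not know whether it is necessary. Our upper bounds concern the splitting (3.1) with unit step length; for the splitting of [2] we prove only the lower bound. Finally, we have not optimized the constants or run numerical experiments, so the practical choice of the two penalties remains to be studied.
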